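\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A short proof of the mean-field equilibrium theorem for homothetic
forward utilities with relative performance concerns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the mean-field equilibrium theorem of
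Broux-Quemerais, Matoussi and Zhou for investment and consumption under forward
utilities with non-zero volatility, both in its general form and in its constant
relative risk aversion (CRRA) form. Their structural assumptions make the optimal
controls independent of wealth. We show that, together with the consistency
equation, they force the wealth utility to be separable, so that martingale
optimality follows from the ordinary It\^o formula. In the CRRA case, with a
mean-reversion weight $\lambda\ge1$ common to all agents, a single linear
operator governs both the consumption rule and the utility drifts. Inverting it
gives the consumption in closed form. Population averages are assumed to exist.
Admissibility also needs an integrability condition that the original statements
omit, as an example shows. Bounded, non-degenerate data suffice.
\end{abstract}

\section*{Introduction}

We consider a continuum of agents, each of whom trades one stock, consumes, and
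compares her wealth and consumption with their geometric averages over the
population. Under expected utility, this game was solved in \cite{LZ} without
consumption and in \cite{LS} with consumption; see \cite{Fu} for random
coefficients. Under forward utilities, preferences are random fields, and their
time consistency is expressed by a stochastic partial differential equation
(SPDE) \cite{MZ,EM,EHM}. The forward game with zero utility volatility is treated
in \cite{dRP}.

Broux-Quemerais, Matoussi and Zhou \cite{BMZ} allow the utility volatility to be
non-zero. The result that they call their main equilibrium result is
\cite[Theorem 3.1]{BMZ}: under structural and moment assumptions, a solution of
the mean-field SPDE yields a mean-field Nash equilibrium with uniquely determined
aggregates. Its CRRA form, \cite[Theorem 3.2]{BMZ}, gives the equilibrium
explicitly when the consumption utility has a suitable drift. Their proof is the
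only one we know of. For the first statement it applies the It\^o--Ventzel
formula, writes a McKean--Vlasov equation for the optimal relative wealth, reduces
it to a standard stochastic differential equation (SDE), and quotes a global
existence theorem. For the second it derives a McKean--Vlasov equation for
consumption, checks that the law-dependent coefficient vanishes, and linearizes
the remaining logistic SDE.

We prove both statements, as Theorems \ref{thm:main} and \ref{thm:crra}, and
replace these steps by two observations.
\begin{itemize}
\item Under the structural assumptions, the differences $U(t,x)-U(t,1)$ of the
wealth utility solve one linear equation, the same for every $x$. Hence $U$ is
separable and its risk aversion is constant in time. No calculus of random fields
is then needed.
\item In the CRRA case, the consumption rule and both utility drifts involve the
same operator $T_kf=f+k\,\e[f\,|\,\F^B]$, where $k$ depends only on the agent's
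type. If the weight $\lambda\ge 1$ is common to all agents, the whole system is
equivalent to
\[
T_k\Big(\log c_t+(\lambda-1)\int_0^tc_s\,ds\Big)=G_t ,
\]
with $G$ given by the data. One inversion and one integration solve it.
\end{itemize}
The argument uses no result of \cite{BMZ}. It also dispenses with the H\"older
regularity of the local characteristics and with the non-degeneracy conditions
imposed there on the portfolio fixed point.

One point of the original statements has to be corrected. They assert
admissibility with no moment condition on the market parameters, and this is false
in general (Section \ref{sec:disc}). We therefore prove the formulas, uniqueness,
compatibility and martingale optimality with no added hypothesis, beyond the
existence of the averages that define the model. We then prove admissibility under
explicit bounds on the data, of the kind assumed in \cite{Fu}. The
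finite-population theorems of \cite{BMZ} are neither used nor reproved.

Several ingredients come from earlier work. Verification by a completed square and
Fenchel's inequality is standard, and appears in \cite[Proposition 3.4]{dRP} and
\cite{BMZ}. The scalar fixed point for the portfolio is that of \cite{LZ}. Without
consumption or competition, Choulli and Ma \cite[Theorem 3.4]{CM} proved by
another method that a forward utility of power type has a constant exponent. Our
second observation adapts a step of Lacker and Soret
\cite[proof of Theorem 2.2]{LS}, who decouple deterministic consumption rates by
taking geometric means of $c_i(t)\exp\int_t^Tc_i$. We use it path by path, under
common noise.

Section \ref{sec:one} treats one agent facing a given benchmark. Section
\ref{sec:mf} contains the two equilibrium theorems, and Section \ref{sec:disc}
discusses their hypotheses.

\paragraph{Notations:}
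Let $\bW=(W,B)$ be a planar Brownian motion, made of an idiosyncratic and a common
noise, and let $\zeta$ be an independent type vector. The filtration $(\F_t)$ is
the augmented one generated by $\zeta$ and $\bW$, and $(\F^B_t)$ is that of $B$.
Processes are progressively measurable, and identities between controls or drifts
hold $dt\otimes d\mathbb P$-a.e. We write $\int f$ for the process
$t\mapsto\int_0^tf_s\,ds$, and $f\in\Hr^r$ if $\e\int_0^t|f_s|^rds<\infty$ for all
$t$. Local martingale properties refer to a process minus its initial value.

The population average is $\av{\xi}=\e[\xi\,|\,\F^B_\infty]$. It equals
$\e[\xi\,|\,\F^B_t]$ if $\xi$ is $\F_t$-measurable, and $\e\xi$ if $\xi$ is
$\F_0$-measurable. An average of the data that appears in a statement is assumed
to converge absolutely, that is, $\av{|\xi|}<\infty$ a.s.

\section{Forward relative performance criteria for a given benchmark}
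\label{sec:one}

\subsection{Relative performance and the consistency SPDE}

\paragraph{Wealth -}
The type determines $x_0>0$, $\theta\in[0,1]$, $\mu\in\mathbb R$ and
$\Sigma=(\nu,\sigma)\ne0$. A \emph{strategy} is a pair $(\pi,c)$ with $c>0$ and
$\int(\pi^2+c)<\infty$ a.s. It is \emph{admissible} if $\pi\in\Hr^2$ and
$c\in\Hr^1$. Its wealth $X$ is given by
\begin{equation}\label{eq:X}
\log X_t=\log x_0+\int_0^t\big(\mu\pi_s-\tfrac12|\Sigma|^2\pi_s^2-c_s\big)ds
+\int_0^t\pi_s\Sigma\cdot d\bW_s .
\end{equation}

\paragraph{Benchmark -}
A \emph{benchmark} is a pair $(\overline X,\overline C)$ of positive processes
such that $H=\overline X^{-\theta}$ is an It\^o process,
$dH=H(a\,dt-\rho\cdot d\bW)$. Put $\kappa=\overline C^{\theta}$. The relative
wealth $\widehat X=HX$ satisfies
\begin{equation}\label{eq:Xhat}
d\widehat X/\widehat X=\big(a+\pi(\mu-\Sigma\cdot\rho)-c\big)dt
+(\pi\Sigma-\rho)\cdot d\bW .
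\end{equation}

\paragraph{Preferences -}
Let $U$ and $V$ be random fields that are increasing, strictly concave and $C^2$
in $x>0$. Suppose that $dU(t,x)=\beta(t,x)dt+\gamma(t,x)\cdot d\bW_t$ for each
$x$, with $\gamma$ of class $C^1$ in $x$. The criterion along a strategy is
\[
Q_t=U(t,\widehat X_t)+\int_0^tV(s,c_s\widehat X_s/\kappa_s)\,ds .
\]
With $\widetilde V(t,y)=\sup_{z>0}\{V(t,z)-yz\}$, the consistency SPDE is the
requirement
\begin{equation}\label{eq:spde}
\beta=-\Big(a\,xU_x+\tfrac12|\rho|^2x^2U_{xx}-x\gamma_x\cdot\rho\Big)
+\tfrac12x^2U_{xx}|\Sigma|^2(\pi^*)^2-\widetilde V(t,\kappa U_x),
\end{equation}
where
\[
\pi^*=\frac1{|\Sigma|^2}\Big(\Sigma\cdot\rho
-\frac{\Sigma\cdot\gamma_x+(\mu-\Sigma\cdot\rho)U_x}{xU_{xx}}\Big),
\qquad c^*=\frac\kappa x\,V_x^{-1}(t,\kappa U_x).
\]

\begin{ass}\label{ass:struct}
There are processes $\alpha>0$, $\delta$ and $K>0$, and an $\F_0$-measurable $p$,
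such that a.s., for all $t\ge0$ and $x>0$,
\[
xU_{xx}=-\alpha_tU_x,\qquad \gamma_x=\delta_tU_x,\qquad
V_x^{-1}(t,\kappa_tU_x)=K_t\,x\,\overline C_t^{\,p}.
\]
\end{ass}

These are the identities of \cite[Assumptions 3.1 and 3.2]{BMZ}, whose processes
$(A^1,A^2,A^3)$ equal $-(\delta,1)/\alpha$. They make the controls independent of
$x$:
\begin{equation}\label{eq:controls}
\pi^*=\pi^0-\frac{1-\alpha}{\alpha}\,\frac{\Sigma\cdot\rho}{|\Sigma|^2},
\qquad c^*=K\,\overline C^{\,p+\theta},
\qquad\text{where}\quad\pi^0=\frac{\mu+\Sigma\cdot\delta}{\alpha|\Sigma|^2}.
\end{equation}

\subsection{Separability and martingale optimality}

Let Assumption \ref{ass:struct} hold, and consider the quadratic polynomial
\[
q(\pi)=a+\pi(\mu-\Sigma\cdot\rho)+\delta\cdot(\pi\Sigma-\rho)
-\tfrac\alpha2|\pi\Sigma-\rho|^2 .
\]
Its derivative vanishes at $\pi^*$, so that
$q(\pi)=q^*-\frac\alpha2|\Sigma|^2(\pi-\pi^*)^2$ with $q^*=q(\pi^*)$. The first
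bracket of \eqref{eq:spde} equals $xU_x\,q(0)$. Since
$V_x(t,c^*x/\kappa)=\kappa U_x$, the supremum defining
$\widetilde V(t,\kappa U_x)$ is attained at $z=c^*x/\kappa$. The SPDE therefore
reads
\begin{equation}\label{eq:short}
\beta(t,x)=(c^*-q^*)\,xU_x-V(t,c^*x/\kappa).
\end{equation}

\begin{prop}\label{prop:one}
Suppose that Assumption \ref{ass:struct} and \eqref{eq:spde} hold.
\begin{enumerate}[(i)]
\item We have $U(t,x)=U(t,1)+\mathcal E_t\,u(x)$, where $u=U(0,\cdot)-U(0,1)$ and
$\mathcal E$ is a positive It\^o process. In particular $\alpha_t=\alpha_0$ for
all $t$.
\item Along every strategy for which it is finite, $Q$ is a local
supermartingale. If $(\pi^*,c^*)$ is a strategy, then along it $Q$ is finite and
is a local martingale.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Separability -}
Differentiate \eqref{eq:short} in $x$, using $(xU_x)_x=(1-\alpha)U_x$:
\[
\beta_x=b\,U_x,\qquad b=-(1-\alpha)q^*-\alpha c^* .
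\]
Integrate this identity and $\gamma_x=\delta U_x$ from $1$ to $x$. For
$\Delta(t,x)=U(t,x)-U(t,1)$ we obtain
\[
d\Delta(t,x)=\Delta(t,x)\,(b_t\,dt+\delta_t\cdot d\bW_t).
\]
The process $\Delta(\cdot,2)$ is a positive continuous It\^o process, so
$\int(|b|+|\delta|^2)<\infty$. Hence $\Delta(t,x)=\mathcal E_t\Delta(0,x)$, where
$\mathcal E$ is the stochastic exponential of $\int b\,dt+\int\delta\cdot d\bW$.
This holds a.s.\ for all $t$ and all rational $x$, and then for all $x$ by
continuity. It follows that $\alpha_t=-xu''/u'=\alpha_0$.

\smallskip\noindent\textbf{Martingale optimality -}
Apply It\^o's formula to $U(t,1)+\mathcal E_tu(\widehat X_t)$, using
\eqref{eq:Xhat} and $xu''=-\alpha u'$. The drift is $\beta+xU_x\,(q(\pi)-c)$,
evaluated at $x=\widehat X_t$. By \eqref{eq:short} it equals
$-V(t,cx/\kappa)-g$, where
\begin{equation}\label{eq:g}
g=\tfrac\alpha2\,xU_x|\Sigma|^2(\pi-\pi^*)^2
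+\Big[V(t,c^*x/\kappa)+(c-c^*)\,xU_x-V(t,cx/\kappa)\Big].
\end{equation}
The bracket is non-negative, because $V$ lies below its tangent at $c^*x/\kappa$.
Thus $Q-Q_0$ is a local martingale minus $\int g$, with $g\ge0$, and $g=0$ for
$(\pi,c)=(\pi^*,c^*)$.
\end{proof}

\begin{rmq}
The proof shows that $Q$ can fail to be finite only by taking the value $-\infty$,
which is impossible if $V\ge0$. Strategies for which this happens are left out of
the supermartingale statements below.
\end{rmq}

\section{The mean-field forward optimization problem}\label{sec:mf}

\subsection{Population averages}

Averaging commutes with time integration, by Fubini's theorem. Moreover, if
$\int\av{f^2}<\infty$ a.s., then
\begin{equation}\label{eq:avg}
\av{\int_0^tf\,dW}=0,\qquad\av{\int_0^tf\,dB}=\int_0^t\av{f}dB .
\end{equation}
This classical rule follows from independence for bounded elementary $f$. It
extends to $\Hr^2$ by It\^o's isometry, and to the general case by stopping when
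the $(\F_t^B)$-adapted process $\int\av{f^2}$ reaches a level $n$.

Assume that $\log x_0$ is integrable. We say that a pair $(\pi,c)$ with $c>0$ has
\emph{finite averages} if
\[
\av{|\log c|}<\infty\qquad\text{and}\qquad
\int\av{|\mu\pi|+|\Sigma|^2\pi^2+c}<\infty .
\]
These are the averages needed to write the mean-field model, and their existence
is implicit in \cite{BMZ}. Such a pair is a strategy, and it \emph{generates} the
benchmark
\[
\overline X=\exp\av{\log X},\qquad\overline C=\exp\av{\log c}.
\]
By \eqref{eq:X} and \eqref{eq:avg}, the coefficients of this benchmark are
\begin{equation}\label{eq:arho}
\rho=(0,\theta m),\qquad a=a^0+\theta\av c,
\end{equation}
where $m=\av{\sigma\pi}$ and
$a^0=\theta\av{\frac12|\Sigma|^2\pi^2-\mu\pi}+\frac12\theta^2m^2$. With these
coefficients, \eqref{eq:spde} is the mean-field SPDE of \cite[Theorem 3.1]{BMZ}.

\begin{defi}
A strategy with finite averages is \emph{self-consistent} if, for the benchmark
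that it generates, $Q$ is a local martingale along it and a local supermartingale
along every admissible strategy. If it is also admissible, it is a
\emph{mean-field Nash equilibrium}, and $Q$ is a \emph{mean-field forward relative
performance criterion}.
\end{defi}

Self-consistency thus combines the martingale optimality and compatibility
conditions of \cite[Definition 3.1]{BMZ}. Every fixed point that we meet is of the
following kind.

\begin{lem}\label{lem:T}
Suppose that $\av{|h|}<\infty$ and $1+\av h\ne0$. Then $T_hf=f+h\av f$ defines a
linear bijection of $\{f:\av{|f|}<\infty\}$. The solution of $T_hf=y$ is
\[
f=y-h\av f,\qquad\text{with}\quad\av f=\frac{\av y}{1+\av h}.
\]
\end{lem}

\begin{proof}
Averaging $T_hf=y$ gives $(1+\av h)\av f=\av y$, which determines $\av f$ and then
$f$. Conversely, $y-h\av y/(1+\av h)$ has average $\av y/(1+\av h)$, so it is a
solution.
\end{proof}

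\subsection{Mean-field Nash equilibrium in the It\^o framework}

Let $\alpha,\delta,K,p$ be as in Assumption \ref{ass:struct}, and set
\[
k=\frac{\theta(1-\alpha)}{\alpha},\qquad h=\frac{k\sigma^2}{|\Sigma|^2}.
\]
Since $\alpha>0$, and since $\theta$ and $\sigma^2/|\Sigma|^2$ lie in $[0,1]$, we
have $k>-1$ and $h>-1$. For $\rho=(0,\theta m)$, the controls \eqref{eq:controls}
are
\begin{equation}\label{eq:mfcontrols}
\pi^*=\pi^0-\frac{k\sigma}{|\Sigma|^2}\,m,\qquad c^*=K\,\overline C^{\,p+\theta}.
\end{equation}
The moment conditions of \cite[Assumptions 3.1 and 3.2]{BMZ}, which presuppose
$\e[p+\theta]\ne1$, are
\begin{equation}\label{eq:moments}
\frac1\alpha,\ \frac\delta\alpha\in\Hr^2,\qquad
K\exp\Big(\frac{(p+\theta)\av{\log K}}{1-\e[p+\theta]}\Big)\in\Hr^1 .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that $\e[p+\theta]\neq1$. The compatibility equations $m=\av{\sigma\pi^*}$
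and $\log\overline C=\av{\log c^*}$ for the controls \eqref{eq:mfcontrols} have
the unique solution
\begin{equation}\label{eq:agg}
m=\frac{\av{\sigma\pi^0}}{1+\av h},\qquad
\log\overline C=\frac{\av{\log K}}{1-\e[p+\theta]} .
\end{equation}
Suppose that the resulting pair $(\pi^*,c^*)$ has finite averages, and that
$(U,V)$ satisfies Assumption \ref{ass:struct} and the SPDE \eqref{eq:spde} for the
benchmark that it generates. Then:
\begin{enumerate}[(i)]
\item The strategy $(\pi^*,c^*)$ is self-consistent.
\item Under \eqref{eq:moments}, it is a mean-field Nash equilibrium if and only if
$\pi^*\in\Hr^2$. This holds whenever $\mu/|\Sigma|$ and $1/|\Sigma|$ are bounded.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Aggregates and optimality -}
The compatibility equations amount to
\[
T_h(\sigma\pi^*)=\sigma\pi^0,\qquad T_{-(p+\theta)}(\log c^*)=\log K .
\]
As $1+\av h>0$, Lemma \ref{lem:T} gives \eqref{eq:agg}. Assertion (i) is
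Proposition \ref{prop:one}(ii), applied to the benchmark generated by
$(\pi^*,c^*)$.

\smallskip\noindent\textbf{Admissibility -}
The last process in \eqref{eq:moments} is $c^*$, so only the condition
$\pi^*\in\Hr^2$ remains. Let $\mu/|\Sigma|$ and $1/|\Sigma|$ be bounded. Then
$\pi^0$, $\sigma\pi^0$ and $k$ belong to $\Hr^2$. By Proposition
\ref{prop:one}(i), $k$ and $h$ are constant in time and $\F_0$-measurable. So
$1+\av h$ is a positive constant, and $m\in\Hr^2$ by Jensen's inequality. Moreover
$k$ is independent of $m$, whence $km\in\Hr^2$. Finally
$|\pi^*|\le|\pi^0|+|km|/|\Sigma|$.
\end{proof}

\subsection{Mean-field Nash equilibrium for utilities of CRRA type}

Now let $\alpha\in(0,1)\cup(1,\infty)$ be part of the type, with $\e|k|<\infty$,
and take
\begin{align*}
U(t,x)&=Z_t\frac{x^{1-\alpha}}{1-\alpha},
& dZ&=Z\,(b^Zdt+\delta^Z\cdot d\bW),\\
V(t,x)&=\phi_t\frac{x^{1-\alpha}}{1-\alpha},
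& d\phi&=\phi\,(b^\phi dt+\delta^\phi\cdot d\bW).
\end{align*}
The data are the $\F_0$-measurable values $Z_0,\phi_0>0$, a constant
$\lambda\ge1$, and processes $\delta^Z,\delta^\phi,b_0^\phi$ with
$\int(|\delta^Z|^2+|\delta^\phi|^2+|b^\phi_0|)<\infty$. In \cite{BMZ} these three
processes depend only on time and type, but we do not need this.

Assumption \ref{ass:struct} holds with $\delta=\delta^Z$, $K=(\phi/Z)^{1/\alpha}$
and $p+\theta=-k$, and $\e[p+\theta]<1$ because $k>-1$. By \eqref{eq:agg}, the
portfolio depends only on the data:
\begin{equation}\label{eq:pi}
\pi^*=\pi^0-\frac{k\sigma}{|\Sigma|^2}\,\frac{\av{\sigma\pi^0}}{1+\e h},
\qquad\pi^0=\frac{\mu+\Sigma\cdot\delta^Z}{\alpha|\Sigma|^2}.
\end{equation}
As before its averages are assumed to exist, that is,
$\int\av{|\mu\pi^*|+|\Sigma|^2(\pi^*)^2}<\infty$. They fix $\rho$ and $a^0$ in
\eqref{eq:arho}, and with them the locally integrable process
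\[
b^Z_0=-(1-\alpha)\Big(a^0-\delta^Z\cdot\rho-\tfrac\alpha2|\rho|^2
+\tfrac\alpha2|\Sigma|^2(\pi^*)^2\Big).
\]
Here $xU_x=(1-\alpha)U$ and $V(t,c^*x/\kappa)=c^*U$. So the SPDE \eqref{eq:short}
says that $b^Z=-(1-\alpha)q^*-\alpha c^*$, which is the first equation of the
system
\begin{equation}\label{eq:sys}
b^Z=b_0^Z-\alpha\,T_kc^*,\qquad
b^\phi=b_0^\phi-\lambda\alpha\,T_kc^*,\qquad
T_k\log c^*=\frac1\alpha\log\frac\phi Z .
\end{equation}
Since $\alpha T_kc^*=\alpha c^*+(1-\alpha)\theta\av{c^*}$, the second equation is
the mean-reversion hypothesis of \cite[Theorem 3.2]{BMZ}. The third is the
compatibility equation for consumption. A \emph{solution} of \eqref{eq:sys} is a
triple $(Z,\phi,c^*)$ of positive processes on $[0,\infty)$ that satisfies it and
for which $(\pi^*,c^*)$ has finite averages. Define from the data
\[
G_t=\frac1\alpha\Big[\log\frac{\phi_0}{Z_0}
+\int_0^t\big(b_0^\phi-b_0^Z-\tfrac12|\delta^\phi|^2+\tfrac12|\delta^Z|^2\big)ds
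+\int_0^t(\delta^\phi-\delta^Z)\cdot d\bW\Big]
\]
and $L=T_k^{-1}G=G-k\av G/(1+\e k)$.

\begin{thm}\label{thm:crra}
In the above setting, with $\lambda\ge1$ constant, the following hold.
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} has at most one solution. For a solution,
\begin{equation}\label{eq:c}
c^*_t=\Big(\frac{\phi_t}{Z_t}\Big)^{1/\alpha}
\exp\Big(-\frac{k}{1+\e k}\av{\frac1\alpha\log\frac{\phi_t}{Z_t}}\Big)
=\frac{e^{L_t}}{1+(\lambda-1)\int_0^te^{L_s}ds},
\end{equation}
and $(\pi^*,c^*)$ is self-consistent. It is thus a mean-field Nash equilibrium
exactly when it is admissible.
\item Suppose that $\e\sup_{s\le t}|G_s|<\infty$ for all $t$ and, if $\lambda=1$,
that $e^L\in\Hr^1$. Then a solution exists, and $c^*\in\Hr^1$.
\item Suppose that $\mu/|\Sigma|$, $1/|\Sigma|$, $\alpha$, $1/\alpha$ and
$\log(\phi_0/Z_0)$ are bounded, and that $\delta^Z$, $\delta^\phi$ and
$\int|b^\phi_0|$ are bounded on $[0,t]\times\Omega$ for each $t$. Then a solution
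exists, and $(\pi^*,c^*)$ is a mean-field Nash equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{Equilibrium consumption -}
Let $(\pi^*,c^*)$ have finite averages. The first two equations of \eqref{eq:sys}
determine $Z$ and $\phi$ as positive stochastic exponentials, and
\[
\frac1\alpha\log\frac\phi Z=G-(\lambda-1)\int T_kc^* .
\]
The operator $T_k$ commutes with time integration and with multiplication by the
constant $\lambda-1$. The third equation is therefore equivalent to
$T_k\big(\log c^*+(\lambda-1)\int c^*\big)=G$, and by Lemma \ref{lem:T} to
\begin{equation}\label{eq:key}
c^*\exp\Big((\lambda-1)\int c^*\Big)=e^{L}.
\end{equation}
Multiplying by $\lambda-1$ and integrating gives
\begin{equation}\label{eq:int}
\exp\Big((\lambda-1)\int c^*\Big)=1+(\lambda-1)\int e^L .
\end{equation}
The quotient of \eqref{eq:key} by \eqref{eq:int} is the second formula in
\eqref{eq:c}, which proves uniqueness. The first formula is Lemma \ref{lem:T}
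applied to the third equation of \eqref{eq:sys}. Self-consistency is Theorem
\ref{thm:main}(i).

\smallskip\noindent\textbf{Existence and admissibility -}
Under the hypothesis of (ii) we have $\e\sup_{s\le t}|L_s|<\infty$, because $k$ is
integrable and independent of $B$. Define $c^*$ by the second formula in
\eqref{eq:c}. Direct integration gives \eqref{eq:int}, and hence \eqref{eq:key}.
If $\lambda=1$, then $c^*=e^L\in\Hr^1$. If $\lambda>1$, then \eqref{eq:int} yields
\[
(\lambda-1)\int_0^tc^*_s\,ds\le\log\big(1+(\lambda-1)t\big)+\sup_{s\le t}|L_s| ,
\]
so again $c^*\in\Hr^1$. By \eqref{eq:key}, $\log c^*_t$ is integrable. Thus
$(\pi^*,c^*)$ has finite averages, and the equivalence established above provides
a solution. This proves (ii).

Under the hypothesis of (iii), formula \eqref{eq:pi} shows that $|\Sigma|\pi^*$ is
bounded on each $[0,t]\times\Omega$. So are $\pi^*$, $\mu\pi^*$ and $b_0^Z$, and
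in particular $\pi^*\in\Hr^2$. By \eqref{eq:avg}, on $[0,t]$ each of $G$ and $L$
is a bounded process plus a stochastic integral with bounded integrand. Hence
$\e\sup_{s\le t}|G_s|$ and $\sup_{s\le t}\e\,e^{L_s}$ are finite, and (i) and (ii)
apply.
\end{proof}

\section{Discussion of the hypotheses}\label{sec:disc}

\paragraph{Non-degeneracy -}
When $\delta^Z$ is part of the type, the quantities of \cite[Theorem 3.2]{BMZ} are
\[
\psi^\sigma=-\e h,\qquad\varphi^\sigma(t)=\e[\sigma\pi^0_t],\qquad
K_{\alpha,\theta}=-\frac{k}{1+\e k}.
\]
So \eqref{eq:pi} and the first formula in \eqref{eq:c} are the strategies stated
there. Since $h>-1$, the hypothesis $\psi^\sigma\ne1$ of that theorem always
holds.

\paragraph{An integrability condition is necessary -}
Take $x_0=1$, $\theta=\sigma=0$ and $\alpha=\frac12$, let $\mu=\nu$ be uniformly
distributed on $(0,1)$, and set
\[
Z_t=\phi_t=\exp\big(W_t+B_t-\tfrac72t\big).
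\]
Then $\delta^Z=\delta^\phi=(1,1)$ and $b^Z=b^\phi=-\frac52$, while
\[
\pi^*=4/\nu,\qquad c^*=1,\qquad b_0^Z=-2 .
\]
System \eqref{eq:sys} holds for any $\lambda\ge1$, with $b_0^\phi=(\lambda-5)/2$.
The averages are finite, since $\mu\pi^*=|\Sigma|\pi^*=4$, and \eqref{eq:moments}
holds with $K=1$ and $p=0$. The non-degeneracy conditions of \cite{BMZ} hold
because $\theta=0$. Thus the hypotheses of \cite[Theorems 3.1 and 3.2]{BMZ} are
met. Yet $\e[\nu^{-2}]=\infty$, so $\pi^*$ is not admissible. By \eqref{eq:g}, no
other strategy makes $Q$ a local martingale. The condition $\pi^*\in\Hr^2$ in
Theorem \ref{thm:main}(ii) therefore cannot be dropped. Similarly, for
$\lambda=1$, the condition $e^L\in\Hr^1$ in Theorem \ref{thm:crra}(ii) is exactly
the admissibility of $c^*=e^L$.

\section*{Conclusion}

Under the structural assumptions of \cite{BMZ}, a solution of the consistency SPDE
is separable, and the compatibility conditions are linear equations of the form
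$f+h\av f=y$. These two facts give the mean-field equilibrium whenever the explicit
strategy has finite averages and is admissible. In the CRRA case they also
construct the utility factors, for instance for bounded, non-degenerate data. The
proof shows where a common weight $\lambda$ is used: multiplication by $\lambda$
must commute with $T_k$. Weights that vary across the population are not covered,
here or in \cite{BMZ}.

\begin{thebibliography}{9}

\bibitem{BMZ}
G.~Broux-Quemerais, A.~Matoussi and C.~Zhou.
Optimal investment and consumption under forward utilities with relative
performance concerns.
arXiv:2506.22514, 2025. Numbering refers to the version of April 2026.

\bibitem{CM}
T.~Choulli and J.~Ma.
Explicit description of HARA forward utilities and their optimal portfolios.
arXiv:1307.0785, 2013.

\bibitem{dRP}
G.~dos Reis and V.~Platonov.
Forward utility and market adjustments in relative investment-consumption games of
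many players.
\emph{SIAM J. Financial Math.}, 13, 2022. arXiv:2012.01235.

\bibitem{EHM}
N.~El Karoui, C.~Hillairet and M.~Mrad.
Consistent utility of investment and consumption: a forward/backward SPDE
viewpoint.
\emph{Stochastics}, 90, 2018.

\bibitem{EM}
N.~El Karoui and M.~Mrad.
An exact connection between two solvable SDEs and a nonlinear utility stochastic
PDE.
\emph{SIAM J. Financial Math.}, 4, 2013.

\bibitem{Fu}
G.~Fu.
Mean field portfolio games with consumption.
arXiv:2206.05425, 2022.

\bibitem{LS}
D.~Lacker and A.~Soret.
Many-player games of optimal consumption and investment under relative performance
criteria.
\emph{Math. Financ. Econ.}, 14, 2020. arXiv:1905.11782.

\bibitem{LZ}
D.~Lacker and T.~Zariphopoulou.
Mean field and $n$-agent games for optimal investment under relative performance
criteria.
\emph{Math. Finance}, 29, 2019. arXiv:1703.07685.

\bibitem{MZ}
M.~Musiela and T.~Zariphopoulou.
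Stochastic partial differential equations and portfolio choice.
In \emph{Contemporary Quantitative Finance}. Springer, 2010.

\end{thebibliography}
\end{document}
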